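# Multi-Group Fairness Evaluation with Imperfect Attribute-Specific Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro Paes et al. showed that conditional value-at-risk (CVaR) fairness over a set $\mathcal G$ of intersectional groups can be tested with about $\sqrt{|\mathcal G|}$ i.i.d. samples, or with a number independent of $|\mathcal G|$ if the auditor can request a member of any group. We ask what happens in between, when only some attributes can be specified or when requests are honored with errors. For every finite menu of sampling distributions, we show that one max-min quantity governs the sample complexity at any fixed CVaR level, up to logarithmic factors and a constant rescaling of the threshold. Our test is non-adaptive, and our converse covers adaptive auditors. For independent attributes and memoryless targeting, we find the exact exponential growth rate, which is a rate-distortion functional. For datasets collected before the harmed population is named, the characterization holds at every CVaR level. For noisy uniform bits, the dependence on the level is then given by reverse hypercontractivity.

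## I. Introduction

A model may treat each sex and each race equally and still fail on their intersections [2]. Detecting this is expensive, because $d$ sensitive attributes define exponentially many groups. Building on [3], [4], Monteiro Paes et al. [1] reduce the cost by testing the CVaR of the per-group performance gaps. They study two ways of collecting data. With *weighted sampling*, groups are drawn i.i.d., and $O(2^{H_{2/3}(\mathbf w)/2})$ samples suffice, where $\mathbf w$ is the vector of group weights and $H_a$ is the Rényi entropy of order $a$. With *attribute-specific sampling*, the auditor requests members of groups of its choice, and the dependence on $|\mathcal G|$ disappears.

The second model requires exact control of all $d$ attributes. A survey panel, however, accepts only a few screening criteria. An advertising platform targets inferred attributes, which differ from those that respondents later report. *How much of the benefit of attribute-specific sampling survives imperfect targeting?*

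We describe the auditor's options by a menu $\mathcal Q$ of distributions over groups. To our knowledge, the sample complexity was not known for the menus that lie between the two models of [1]. Our **main contributions** are:

- We define the *collision number* $N$ of a menu and give a non-adaptive test that uses $\tilde O(N)$ samples (Theorem 1).
- We prove that every adaptive auditor needs $\Omega(N/\sqrt{\log(2|\mathcal Q|)})$ samples (Theorem 2). The square root is essentially necessary (Proposition 1).
- We find the exact exponent of the sample complexity for every memoryless targeting channel with a cost constraint (Theorem 3). Any constant noise rate, or any constant fraction of unspecified attributes, makes testing exponentially costly again. Yet specifying a well-chosen fraction of the attributes replaces the Shannon entropy of the others by their Rényi entropy of order 2 (Corollary 1).
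- For uniform bits targeted with noise, we determine the dependence on all parameters up to factors polynomial in $d$ (Theorem 4). At CVaR level $\alpha$, the cost scales as $(1-\alpha)^{-1}$. If the harmed population is named after the data are collected, it scales as $(1-\alpha)^{-1/(2-\tau^2)}$ for an explicit correlation $\tau$.

Sections II and III introduce the model and the collision number. Sections IV and V give the test and the converse. Section VI treats memoryless targeting, and Section VII evaluates the resulting formulas. Proofs are in the appendices.

## II. Background & Notation

Group $g\in\mathcal G$ has a known weight $w_g>0$, with $\sum_g w_g=1$. A member of $g$ receives a binary quality of service $L$ with unknown mean $\mu_g\in[0,1]$. The gap of the group is $\Delta(g)=|\mu_g-\sum_{g'}w_{g'}\mu_{g'}|$. Fix $\alpha\in[0,1)$ and write $\beta=1-\alpha$. The CVaR fairness metric of [1] is
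$$\texttt{F\_CVaR}_\alpha=\max_{T\subseteq\mathcal G:\,w(T)\le\beta}F_T,\qquad F_T=\frac1\beta\sum_{g\in T}w_g\Delta(g).$$
We assume throughout that $\max_g w_g\le\beta/32$, which strengthens the assumption of [1] by a constant factor. In particular, $\texttt{F\_CVaR}_\alpha=0$ exactly when $\mu$ is constant.

**Definition 1 (Menu).** A menu is a known finite set $\mathcal Q$ of distributions on $\mathcal G$. A request $Q\in\mathcal Q$ returns a fresh pair $(G,L)$ with $G\sim Q$ and $L\sim\mathrm{Ber}(\mu_G)$. Requests may be randomized and may depend on all earlier observations.

**Definition 2 (Sample Complexities).** All error probabilities below must be at most $0.01$.

1. $n_{\rm CVaR}(\alpha,\epsilon)$ is the least number of requests needed to distinguish constant $\mu$ from $\texttt{F\_CVaR}_\alpha\ge\epsilon$. This is the $\epsilon$-test of [1].
2. $n_{\rm named}(\alpha,\epsilon)$ is the least number of requests made by a single collection strategy such that, for every $T$ with $w(T)\le\beta$, some decision function $\psi_T$ of the data distinguishes constant $\mu$ from $F_T\ge\epsilon$.

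The second quantity describes a reusable audit dataset. The data are collected first, and a complaint, made independently of the data, names $T$ afterwards. Clearly $n_{\rm named}\le n_{\rm CVaR}$.

Products and powers of vectors are entrywise, $\|\cdot\|_2$ is the Euclidean norm, and $\log$ has base 2. We set
$$\kappa=\max_{Q\in\mathcal Q}\|Q\|_2,\qquad \ell=\ln(100|\mathcal Q|).$$

Several other models let a tester choose how to sample. In conditional sampling [5], [6], including recent work on restricted families of conditioning sets [7], the unknown object is the sampled distribution itself. Here that distribution is known and only the labels are informative. Active fairness auditing [8], [9] uses chosen queries and the structure of a model class, whereas our $\mu$ is unrestricted. The closest framework is that of Acharya et al. [10], in which the tester adaptively chooses a channel that is applied *after* an i.i.d. sample is drawn. In our model the choice determines which group is drawn.

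## III. The Collision Number

For $h\in[0,1]^{\mathcal G}$, the usual CVaR [4] has the dual form
$$C_\alpha(h)=\max\Big\{\sum_g\xi_gh_g:\ 0\le\xi_g\le w_g/\beta,\ \sum_g\xi_g\le1\Big\}.\tag{1}$$
By Jensen's inequality,
$$\sum_gw_gh_g^r\ge\beta\,C_\alpha(h)^r\qquad(r\ge1).\tag{2}$$

**Definition 3 (Collision Number).** For $\epsilon\in(0,1]$, define $N(\alpha,\epsilon)$ by
$$\frac1{N(\alpha,\epsilon)}=\max_{\pi}\ \min_{h\in[0,1]^{\mathcal G}:\,C_\alpha(h)\ge\epsilon}\ \mathbb E_{Q\sim\pi}\|Qh^2\|_2,\tag{3}$$
where $\pi$ ranges over distributions on $\mathcal Q$.

Think of $h$ as the vector of gaps. If $h=1_T$, then about $1/\|Q1_T\|_2$ draws from $Q$ are needed to see some group of $T$ twice. So (3) is the best rate of informative collisions that a random request can guarantee. Taking $h\equiv\epsilon$ gives
$$N(\alpha,\epsilon)\ge 1/(\kappa\epsilon^2).\tag{4}$$

**Example 1 (Weighted Sampling).** Let $\mathcal Q=\{\mathbf v\}$. By Cauchy–Schwarz and (2), $N\le\|\mathbf w/\mathbf v\|_2/(\beta\epsilon^2)$. For $\mathbf v\propto\mathbf w^{2/3}$ this is $2^{H_{2/3}(\mathbf w)/2}/(\beta\epsilon^2)$, the leading term in [1].

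**Example 2 (Perfect Targeting).** Let $\mathcal Q$ contain all point masses. Taking $\pi=\mathbf w$ gives $N\le1/(\beta\epsilon^2)$.

## IV. Testing for CVaR Fairness with a Menu

### A. Data collection process

The common value of $\mu$ under the null hypothesis is unknown. To remove it, fix any $Q_0\in\mathcal Q$. A *differenced sample* from $Q$ is $(G,Y)=(G,L-L')$, where $(G,L)$ answers a request $Q$ and $L'$ is the label of a fresh request $Q_0$. Then $|Y|\le1$ and
$$\mathbb E[Y\mid G=g]=\delta_g,\qquad\text{where }\delta_g=\mu_g-\sum_{g'}Q_0(g')\mu_{g'}.$$
Under the null hypothesis, $\delta=0$.

### B. Proposed estimator

Given $m\ge2$ differenced samples from $Q$ and a vector $a_Q\ge0$ with $\|a_Q\|_2\le1$, let
$$\widehat F=\frac1{m-1}\sum_{i\ne i'}1[G_i=G_{i'}]\,\frac{a_Q(G_i)}{Q(G_i)}\,Y_iY_{i'}.\tag{5}$$
Weighted statistics of this kind are standard in goodness-of-fit testing [11], [12].

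### C. The test

A disparity may be weakly visible through many requests or strongly visible through a few. We cover all scales with Levin's work-investment strategy; see [13].

> **Algorithm 1 (Menu Test).** *Input:* $\pi$, a number $V\in(0,\kappa]$, and vectors $(a_Q)$.
>
> 1. Set $K=\lceil\log(2\kappa/V)\rceil$. For $1\le j\le K$, set $r_j=\kappa2^{-j}$, $k_j=\lceil12r_j/V\rceil$ and $m_j=\lceil80/r_j\rceil$. Set $B=\sum_jk_j$.
> 2. For each $j$, draw $k_j$ independent requests from $\pi$. From each, collect $\lceil8\ln(200B)\rceil$ batches of $m_j$ differenced samples.
> 3. Reject if, for some drawn request, at least half of its batches have $\widehat F\ge40$.

The data collection depends only on $(\pi,V)$. The vectors $a_Q$ can be chosen afterwards.

**Lemma 1 (Convex Alternatives).** *Let $\mathcal K\subseteq[0,1]^{\mathcal G}$ be nonempty, compact and convex. Suppose that $\mathbb E_\pi\|Qf\|_2\ge V>0$ for all $f\in\mathcal K$. There are vectors $(a_Q)$ for which Algorithm 1 distinguishes $\delta=0$ from $\delta^2\in\mathcal K$ with error probabilities at most $0.01$. It makes $O(V^{-1}\log^2(2\kappa/V))$ requests.*

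**Theorem 1 (Achievability).** *For every menu, and with absolute implied constants,*
$$n_{\rm named}(\alpha,\epsilon)=O\big(N\log^2(2\kappa N)\big)\quad\text{for }N=N(\alpha,\epsilon/2),$$
$$n_{\rm CVaR}(\alpha,\epsilon)=O\big(N\log^2(2\kappa N)\big)\quad\text{for }N=N(\alpha,\beta\epsilon/2).$$

Both results are proved in Appendix B.

Another useful choice of $\mathcal K$ comes from the variance bound of [1]. By (2), and because the mean minimizes squared deviation,
$$\texttt{F\_CVaR}_\alpha\ge\epsilon\quad\Longrightarrow\quad\delta^2\in\mathcal K_0=\Big\{f\in[0,1]^{\mathcal G}:\sum_gw_gf_g\ge\beta\epsilon^2\Big\}.\tag{6}$$
With $\mathcal K_0$, Lemma 1 shows that the bounds in Examples 1 and 2 also hold for $n_{\rm CVaR}$, up to logarithmic factors and without the $\epsilon^{-4}$ terms of [1].

## V. Converse Result for Adaptive Auditors

The converse in [1] uses the second-moment method, which relies on independent samples. An adaptive auditor can steer toward groups that it has already seen, or whose labels look suspicious. The next lemma limits what this can achieve.

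Fix a strategy that makes requests $Q_1,\dots,Q_n$. Let $P_0$ be the law of its transcript when $\mu\equiv1/2$. For $h\in[0,1)^{\mathcal G}$, let $P_h$ be the law when $\mu_g=(1+\sigma_gh_g)/2$ with independent uniform signs $\sigma_g$.

**Lemma 2 (Close Mixture under Adaptive Sampling).**
$$\mathrm{TV}(P_0,P_h)\le0.07+700\sqrt\ell\ \mathbb E_{0}\sum_{t=1}^n\|Q_th^2\|_2 .$$

As in [10], we track the posterior means of the signs. The additional ingredient is one exponential supermartingale per menu item. Together, these show that the posterior cannot align with any available request.

**Theorem 2 (Minimum Sample Complexity).** *For every menu and every $\epsilon\le1/3$,*
$$n_{\rm CVaR}(\alpha,\epsilon)\ge n_{\rm named}(\alpha,\epsilon)\ge\frac{N(\alpha,3\epsilon)}{2000\sqrt{\ln(100|\mathcal Q|)}}.$$

Thus $N$ characterizes $n_{\rm named}$ at every level, and $n_{\rm CVaR}$ at every fixed level, which is the regime of [1]. As in instance-optimal identity testing [12], the two bounds use thresholds that differ by a constant factor. This can matter for irregular weights, but it does not affect the results of Section VI.

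**Proposition 1 (Adaptivity Can Help).** *Fix $\alpha$ and $\epsilon\le1/3$. There are arbitrarily large menus, with uniform weights, for which*
$$n_{\rm CVaR}(\alpha,\epsilon)=O\big(N(\alpha,3\epsilon)\sqrt{(\log\ell)/\ell}\big).$$

The results of this section are proved in Appendix C. We next compute $N$ for intersectional groups.

## VI. Memoryless Targeting

Let $\mathcal G=\mathcal S^d$ and $\mathbf w=p^{\otimes d}$, where $p$ has full support on a finite set $\mathcal S$ with $|\mathcal S|\ge2$. The experiments in [1] use such weights.

**Definition 4 (Memoryless Menu).** Fix a finite alphabet $\mathcal X$, a channel $W(s|x)$, a cost $c:\mathcal X\to[0,\infty)$ and a budget $\rho\ge0$. Assume that some $x_0$ has $c(x_0)=0$ and $W(s|x_0)>0$ for all $s$. The menu consists of
$$Q_{\mathbf x}(g)=\prod_{j=1}^dW(g_j|x_j),\qquad\text{for all }\mathbf x\in\mathcal X^d\text{ with }\sum_jc(x_j)\le\rho d.$$

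### A. The exact exponent

For a joint law $P$ of $(U,X,S)$, where $U$ takes finitely many values, define
$$J(P)=I(U;X)+\mathbb E\log\frac1{W(S|X)}-\frac12H(S|U,X),$$
$$\Phi(P_{US})=\min_{P_{X|US}:\ \mathbb Ec(X)\le\rho}J(P),\qquad E(b)=\sup_{P_{US}:\ D(P_{S|U}\|p\,|P_U)\le b}\Phi(P_{US}).$$
The variable $U$ describes where the harmed groups cluster. The term $I(U;X)$ is the cost of guessing a request aimed at that cluster. The other two terms are the cost of a collision inside it.

**Theorem 3 (Sample Complexity Exponent).** *Let $d\to\infty$ with $\frac1d\log\frac1\beta\to b\in[0,H_\infty(p))$ and $2^{-o(d)}\le\epsilon\le1/4$. Then*
$$n_{\rm named}=2^{d(E(b)+o(1))}.$$
*If $b=0$, and in particular for fixed $\alpha$, then also $n_{\rm CVaR}=2^{d(E(0)+o(1))}$. With $S\sim p$,*
$$E(0)=\frac12\min_{P_{X|S}:\ \mathbb Ec(X)\le\rho}\Big\{I(S;X)+2\,\mathbb E\log\frac1{W(S|X)}\Big\}-\frac12H(p).\tag{7}$$

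The minimum in (7) is the rate-distortion Lagrangian of the population, with distortion $\log(1/W)$ and multiplier 2. Since $H(S|X)\le\mathbb E\log(1/W)$, the exponent $E(0)$ vanishes only if some feasible kernel has $W(S|X)=1$ almost surely, that is, only under perfect targeting.

For $b>0$, evaluating (3) is a relative of the image-size problem [14] and of Yu's strong reverse Brascamp–Lieb inequalities [15]. Appendix D gives a direct argument that handles the optimization over $\pi$ and the hard cost constraint.

**Corollary 1 (Partial Specification).** *Suppose that a request fixes at most $\rho d$ attributes, where $\rho<1$, and that the others are drawn from $p$. Let $p^{(2)}$ be the distribution proportional to $p^2$. Then*
$$E(0)=\frac{1-\rho}2\Big(H_2(p)+\min_{q\le p/(1-\rho)}D(q\|p^{(2)})\Big).$$
*This equals $H(p)/2$ at $\rho=0$. It equals $(1-\rho)H_2(p)/2$ once $\rho\ge\rho^*=1-\sum_sp(s)^2/\max_sp(s)$.*

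The easiest collisions occur among people whose unspecified attributes follow $p^{(2)}$, which overrepresents common values. By spending its budget on rare values, the auditor makes those people typical of the population.

**Corollary 2 (Noisy Specification).** *Suppose that attributes are binary, that all of them are requested, and that each is flipped independently with probability $\eta\in(0,1/2]$. Let $\eta'=\eta^2/(\eta^2+(1-\eta)^2)$. Then*
$$E(0)=\tfrac12H_2(\eta)+\tfrac12\min_{\eta'\le t\le1-\eta'}D(p\,\|\,\mathrm{Ber}(t)).$$

### B. The dependence on the CVaR level

**Theorem 4 (Noisy Uniform Bits).** *In Corollary 2, let $p$ be uniform, fix $\eta$, and set $\tau=1-2\eta'$. Suppose that $\beta\ge2^{-\sqrt d}$ and $2^{-\sqrt d}\le\epsilon\le1/4$. For large $d$, up to factors polynomial in $d$,*
$$n_{\rm CVaR}\approx\frac{2^{dH_2(\eta)/2}}{(1-\alpha)\,\epsilon^2},\qquad n_{\rm named}\approx\frac{2^{dH_2(\eta)/2}}{(1-\alpha)^{1/(2-\tau^2)}\,\epsilon^2}.$$

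The proof is in Appendix E. At $\eta=1/2$, targeting is useless, and the two rates become $\sqrt{|\mathcal G|}/(\beta\epsilon^2)$ and $\sqrt{|\mathcal G|/\beta}/\epsilon^2$. These have the forms of the upper and lower bounds of [1], whose converse fixes the harmed set in advance.

## VII. Numerical Evaluation

Table I evaluates Corollary 1 for the $\mathrm{Ber}(p)$ attributes used in [1]. The entries come from the formulas and involve no simulation.

For comparison, consider an auditor who always specifies the *same* $\rho d$ attributes. Its exponent is at least $(1-\rho)H(p)/2$. To see this, apply Theorem 2 after bounding (3) with the indicator that the other attributes are typical.

**Table I.** Exponents $\frac1d\log n$ for fixed $\alpha$ and $\epsilon$, and the threshold $\rho^*$.

| $p$ | Bound of [1] | $\rho=0$ | $\rho=0.2$, same attributes | $\rho=0.2$, optimal | $\rho^*$ |
|---|---|---|---|---|---|
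| 0.05 | 0.210 | 0.143 | ≥ 0.114 | 0.058 | 0.047 |
| 0.1 | 0.298 | 0.234 | ≥ 0.187 | 0.115 | 0.089 |
| 0.2 | 0.401 | 0.361 | ≥ 0.288 | 0.223 | 0.150 |
| 0.5 | 0.500 | 0.500 | ≥ 0.400 | 0.400 | 0 |

When $p=0.05$, specifying only 5% of the attributes lowers the exponent from $0.143$ to $0.068$. Asymptotically, the audit then needs less than the square root of the untargeted sample size.

## VIII. Concluding Remarks

*Conclusion.* The value of a targeting mechanism for a CVaR audit is measured by its collision number. Partial or noisy control of the attributes does not give a sample size independent of the number of groups. It can still reduce the exponent sharply, and adaptivity reduces the exponent no further.

*Ethical Considerations.* The null hypothesis is that all groups are treated equally. A rejection by $\psi_T$ is evidence of a disparity, but it does not establish that the disparity lies in $T$. The tests also require recording respondents' true attributes.

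*Future Work.* We have not determined the dependence of $n_{\rm CVaR}$ on $\alpha\to1$ for general menus. In particular, when $b>0$ we know only that $E(b)$ is a lower bound on its exponent. We also assume that the menu is known exactly.

## Appendix A: Table of Notation

| Symbol | Meaning |
|---|---|
| $\beta$ | $1-\alpha$ |
| $\mu_g$, $\delta_g$ | group mean, and its difference from the reference mean |
| $\mathcal Q$, $\kappa$, $\ell$ | menu, largest Euclidean norm in the menu, $\ln(100\lvert\mathcal Q\rvert)$ |
| $C_\alpha$, $N$ | CVaR of a vector, collision number |
| $W$, $c$, $\rho$ | targeting channel, cost, budget |
| $J$, $\Phi$, $E$ | single-letter functionals of Section VI |

## Appendix B: Upper Bound for Testing with a Menu

*Proof of Lemma 1.* The map $((a_Q),f)\mapsto\mathbb E_\pi\langle a_Q,Qf\rangle$ is bilinear. Its maximum over nonnegative vectors $a_Q$ of norm at most one is $\mathbb E_\pi\|Qf\|_2$. By the minimax theorem, a single choice of $(a_Q)$ makes it at least $V$ for all $f\in\mathcal K$. Fix this choice and put $r(Q)=\langle a_Q,Q\delta^2\rangle\in[0,\kappa]$.

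*One batch.* Write $r=r(Q)$. A summand of (5) has mean $r$ and second moment at most $\sum_ga_Q(g)^2\le1$. Its conditional mean given $(G_i,Y_i)$ is $a_Q(G_i)Y_i\delta_{G_i}$, whose second moment is at most $\sum_gQ(g)a_Q(g)^2\delta_g^2\le r$. Hence $\mathbb E\widehat F=mr$ and
$$\mathrm{Var}\,\widehat F\le\frac{2m(m-1)+4m(m-1)(m-2)r}{(m-1)^2}\le4+4mr.$$
By Chebyshev's inequality, $\Pr(\widehat F\ge40)\le1/4$ if $\delta=0$, and $\Pr(\widehat F<40)\le1/4$ if $mr\ge80$. In either case, Hoeffding's inequality shows that the vote over batches errs with probability at most $1/(200B)$. A union bound handles $\delta=0$.

*Finding a good scale.* Suppose that $\delta^2\in\mathcal K$. We have $V/4<r_K\le V/2$, and every $r\in[0,\kappa]$ satisfies $r\le r_K+\sum_jr_j1[r\ge r_j]$. Taking expectations gives $\sum_jr_j\Pr_\pi(r(Q)\ge r_j)\ge V/2$, and so
$$\sum_jk_j\Pr_\pi(r(Q)\ge r_j)\ge6.$$
Except with probability $e^{-6}$, some request drawn at some scale $j$ has $r(Q)\ge r_j$, and hence $m_jr(Q)\ge80$. The total error is at most $e^{-6}+1/200<0.01$.

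*Cost.* We have $k_jm_j\le(16r_j/V)(81/r_j)=O(1/V)$ and $B\le12\kappa/V+K$. Summing over the $K$ scales and the $O(\log B)$ batches gives the bound. $\square$

*Proof of Theorem 1.* Note that $\Delta(g)\le|\delta_g|+\sum_{g'}w_{g'}|\delta_{g'}|$.

For a named set $T$, let $\xi_g=\frac12(w_g1_T(g)/\beta+w_g)$. This vector is feasible in (1), and $F_T\le2\sum_g\xi_g|\delta_g|$. Thus $F_T\ge\epsilon$ implies that $\delta^2$ lies in the compact convex set
$$\mathcal K_T=\Big\{f\in[0,1]^{\mathcal G}:\sum_g\xi_g\sqrt{f_g}\ge\epsilon/2\Big\}.$$
Every $f\in\mathcal K_T$ has $C_\alpha(\sqrt f)\ge\epsilon/2$. Lemma 1 therefore applies with the optimal $\pi$ in (3) and $V=1/N(\alpha,\epsilon/2)$. Neither depends on $T$.

For $n_{\rm CVaR}$, use $\beta\,\texttt{F\_CVaR}_\alpha\le\sum_gw_g\Delta(g)\le2\sum_gw_g|\delta_g|$. Repeat the argument with $\xi=\mathbf w$ and threshold $\beta\epsilon/2$. $\square$

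## Appendix C: Converse for Adaptive Auditors

*Proof of Lemma 2.* We work under $P_0$, with the auditor's random seed included in the initial $\sigma$-field. In this proof $Y_t=2L_t-1$, which is a uniform sign independent of the past and of $G_t$. Let $M_g(t)$ be the number of samples from group $g$ up to time $t$, and let $\Sigma_g(t)$ be the sum of their signs. Put $\theta_g=\operatorname{artanh}h_g$ and $A_t=\sum_{i\le t}\|Q_ih^2\|_2$.

*Step 1: the likelihood ratio.* The probabilities of requests and groups cancel, so the likelihood ratio of $P_h$ to $P_0$ at time $t$ is
$$\Lambda_t=\prod_g\frac{\cosh(\theta_g\Sigma_g(t))}{(\cosh\theta_g)^{M_g(t)}}.$$
It satisfies $\Lambda_t/\Lambda_{t-1}=1+Y_th_{G_t}\tanh(\theta_{G_t}\Sigma_{G_t}(t-1))$. For integers $k$ we have $|\tanh k\theta|\le\min(1,|k|\tanh\theta)$. Hence the conditional variance $\chi_t$ of $\Lambda_t/\Lambda_{t-1}$ obeys
$$\chi_t\le\sum_gQ_t(g)h_g^2\min\{1,h_g^2\Sigma_g(t-1)^2\}.\tag{8}$$

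*Step 2: one direction.* Fix $z\ge0$ with $\|z\|_2=1$. Call $g$ *light* if $z_g\le\ell^{-1/2}$. Define $\gamma_g\in[0,1]$ by $\gamma_g^2=\sqrt\ell z_gh_g^2$ for light groups and $\gamma_g=0$ otherwise. Let $\Psi_t=\prod_g\cosh(\gamma_g\Sigma_g(t))$. Since $\cosh\gamma\le1+\gamma^2$ on $[0,1]$, Cauchy–Schwarz gives
$$\mathbb E_0[\Psi_t/\Psi_{t-1}\mid\text{past}]=\sum_gQ_t(g)\cosh\gamma_g\le1+\sqrt\ell\,\|Q_th^2\|_2.$$
So $\Psi_te^{-\sqrt\ell A_t}$ is a nonnegative supermartingale starting at 1. By the maximal inequality, with probability at least $1-e^{-\ell}$ we have $\ln\Psi_t\le\ell+\sqrt\ell A_t$ for all $t$.

Since $\ln\cosh y\ge\frac13\min(1,y^2)$, each light group contributes at least $\frac13\sqrt\ell z_g\min\{1,h_g^2\Sigma_g(t)^2\}$ to $\ln\Psi_t$. The other groups satisfy $\sum z_g\le\sqrt\ell\sum z_g^2\le\sqrt\ell$. On the same event, therefore,
$$\sum_gz_g\min\{1,h_g^2\Sigma_g(t)^2\}\le4\sqrt\ell+3A_t\quad\text{for all }t.\tag{9}$$

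*Step 3: all requests.* With probability at least $0.99$, (9) holds simultaneously for all $z=Qh^2/\|Qh^2\|_2$ with $Q\in\mathcal Q$ and $Qh^2\ne0$. Then (8) gives $\sum_t\chi_t\le A_n(4\sqrt\ell+3A_n)$. This is at most $0.01$ if $A_n\le1/(700\sqrt\ell)$. By Markov's inequality,
$$P_0\Big(\sum_{t\le n}\chi_t>0.01\Big)\le0.01+700\sqrt\ell\,\mathbb E_0A_n.$$

Let $t^*$ be the last $t\le n$ with $\sum_{i\le t}\chi_i\le0.01$. It is a stopping time, because $\chi_t$ is known at time $t-1$. The process $\Lambda_t^2\exp(-\sum_{i\le t}\chi_i)$ is a supermartingale, so $\mathbb E_0\Lambda_{t^*}^2\le e^{0.01}$. Also $\mathbb E_0\Lambda_{t^*}=1$. Thus
$$\mathrm{TV}(P_0,P_h)=\mathbb E_0(1-\Lambda_n)_+\le P_0(t^*<n)+\tfrac12\sqrt{e^{0.01}-1}.$$
The last term is less than $0.06$. $\square$

*Proof of Theorem 2.* Take a valid collection strategy with $n$ requests, and let $\pi(Q)=\frac1n\sum_tP_0(Q_t=Q)$. By (3), there is an $h'$ with $C_\alpha(h')\ge3\epsilon$ and $\mathbb E_\pi\|Qh'^2\|_2\le1/N(\alpha,3\epsilon)$.

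Sort the groups by decreasing $h'_g$, and let $T$ be the longest prefix with $w(T)\le\beta$. Then $w(T)\ge\frac{31}{32}\beta$, and the weighted average of $h'$ on $T$ is at least $C_\alpha(h')$. Put $h=\frac{15}{16}h'1_T$ and $\mu=(1+\sigma h)/2$. With $y=\sum_gw_g\sigma_gh_g$,
$$2\beta F_T\ge\sum_{g\in T}w_g\sigma_g(\sigma_gh_g-y)\ge\Big(\sum_gw_gh_g\Big)\Big(1-\Big|\sum_{g\in T}w_g\sigma_g\Big|\Big).$$
The last signed sum has variance at most $1/32$, so its absolute value is at most $1/4$ with probability at least $1/2$. In that case,
$$F_T\ge\tfrac12\cdot\tfrac34\cdot\tfrac{15}{16}\cdot\tfrac{31}{32}\cdot3\epsilon\ge\epsilon.$$
So $\psi_T$ rejects with probability at least $0.495$ under $P_h$, and at most $0.01$ under $P_0$. Since $h\le h'$, Lemma 2 gives
$$0.485\le0.07+700\sqrt\ell\,n/N(\alpha,3\epsilon).\qquad\square$$

*Proof of Proposition 1.* The construction is in the spirit of the leaky-query channels of [10]. Let $\mathbf w$ be uniform on $k^3$ groups. The menu contains $\mathbf w$ and, for every set $A$ of $k$ groups,
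$$Q_A=\tfrac1k\mathrm{Unif}(A)+(1-\tfrac1k)\mathbf w.$$
Then $\ell=\Theta(k\log k)$ and $\kappa\le2k^{-3/2}$, so $N\ge k^{3/2}/2$ by (4). It suffices to test with $O(k)$ requests.

Draw $k$ differenced samples from $\mathbf w$. With probability $1-O(1/k)$ their groups are distinct; call this set $A$. Then draw $2Ck$ differenced samples from $Q_A$, where $C$ is a large integer constant. With probability at least $1-2/C-o(1)$, they hit $C$ distinct groups of $A$.

Given these events, symmetry shows that the first $C$ such groups are a uniform sample without replacement from $\mathcal G$. For each, multiply its first label from each phase. The average product has variance at most $1/C$ and mean $\sum_gw_g\delta_g^2$. This mean is 0 under the null hypothesis and at least $\beta\epsilon^2$ under the alternative, by (6). Chebyshev's inequality completes the proof. $\square$

## Appendix D: The Exponent for Memoryless Targeting

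We use the standard facts that there are polynomially many types, and that a conditional type class has size $2^{dH}$ up to a polynomial factor, where $H$ is the corresponding conditional entropy [14, Ch. 2].

**Lemma 3 (Continuity).** *For each fixed alphabet of $U$, the function $\Phi$ is continuous. The function $E$ is continuous on $[0,\infty)$.*

*Proof.* Let $P_{US}$ and $P'_{US}$ be at total variation distance $t$. Couple $(U,S)$ and $(U',S')$ maximally, with $U=U'$ if $P_U=P'_U$. Draw $X$ from an optimal kernel for $P_{US}$. Set $X'=X$ if the pairs agree, and $X'=x_0$ otherwise.

The cost does not increase, and $\mathbb E\log(1/W)$ increases by at most $t\max_s\log(1/W(s|x_0))$. The rest of $J$ equals
$$H(X)-\tfrac12H(X|U)-\tfrac12H(X,S|U).$$
By Fano's inequality, it changes by an amount that vanishes with $t$ at a rate depending only on the alphabet sizes. If $U=U'$, the rate does not depend on the alphabet of $U$. Exchanging the two laws proves the first claim.

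The function $E$ is nondecreasing. Let $b<b'$, and let $P_{US}$ be feasible for $b'$. By convexity, $P'_{S|U}=\frac b{b'}P_{S|U}+(1-\frac b{b'})p$ is feasible for $b$, with the same $P_U$. By Pinsker's inequality, the two laws are at distance at most $(1-\frac b{b'})\sqrt{b'}\le\sqrt{b'-b}$. This proves the second claim. $\square$

*Proof of Theorem 3.* If $b=0$, feasibility forces $S\sim p$ independently of $U$. A kernel that ignores $U$ then gives the same $J$ as a constant $U$. So $E(0)$ is attained by a constant $U$, which gives (7).

The assumption on $\max_gw_g$ holds for large $d$ because $b<H_\infty(p)$. Also $\ell=O(d)$. By Theorems 1 and 2, it suffices to show that $\frac1d\log N(\alpha,\epsilon')\to E(b)$ whenever $2^{-o(d)}\le\epsilon'\le3/4$.

*Lower bound on $N$.* If $b>0$, fix $P_{US}$ with $D(P_{S|U}\|p\,|P_U)<b$. If $b=0$, take $U$ constant and $S\sim p$. Choose a joint type within $O(1/d)$ of $P_{US}$, and draw $\mathbf u$ uniformly from the type class of its $U$-marginal. Let $T_{\mathbf u}$ be the set of $g$ for which the type of $(\mathbf u,g)$ is within $d^{-1/3}$ of $P_{US}$.

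If $b>0$, then $w(T_{\mathbf u})\ge\beta$ for large $d$. If $b=0$, then $w(T_{\mathbf u})\to1$. In both cases $C_\alpha(1_{T_{\mathbf u}})\ge\epsilon'$ for large $d$.

Fix an admissible $\mathbf x$, and split $T_{\mathbf u}$ according to the type $R$ of $(\mathbf u,\mathbf x,g)$. The part with type $R$ is empty unless $(\mathbf u,\mathbf x)$ has type $R_{UX}$, which has probability at most $2^{-d(I_R(U;X)-o(1))}$. That part has at most $2^{dH_R(S|U,X)}$ elements, each of $Q_{\mathbf x}$-mass $2^{d\,\mathbb E_R\log W}$. By the triangle inequality and Lemma 3,
$$\mathbb E_{\mathbf u}\|Q_{\mathbf x}1_{T_{\mathbf u}}\|_2\le\sum_R2^{-d(J(R)-o(1))}\le2^{-d(\Phi(P_{US})-o(1))},$$
uniformly in $\mathbf x$. Averaging over any $\pi$ gives $\liminf\frac1d\log N\ge\Phi(P_{US})$. Taking the supremum over $P_{US}$ and using the continuity of $E$ gives $\liminf\frac1d\log N\ge E(b)$.

*Upper bound on $N$.* Let $\pi$ choose an admissible type uniformly, and then a uniform $\mathbf x$ of that type. Given $h$ with $C_\alpha(h)\ge\epsilon'$, put $T=\{g:h_g\ge\epsilon'/2\}$. Then $w(T)\ge\beta\epsilon'/2$ and $h^2\ge(\epsilon'/2)^21_T$. It remains to bound $\mathbb E_\pi\|Q_{\mathbf x}1_T\|_2$ from below.

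Fix $\gamma>0$. Choose finitely many distributions $(q_u)$ on $\mathcal S$ such that every distribution $q$ satisfies $q\le2^\gamma q_u$ for some $u$. To obtain them, round up to a fine grid and normalize. The $o(1)$ terms below may depend on $\gamma$ but not on $h$.

Let $\nu=w(\cdot\mid T)$. For each prefix $g^{j-1}$, choose $u_j$ with $\nu(\cdot\mid g^{j-1})\le2^\gamma q_{u_j}$, arbitrarily if the prefix has probability zero. This defines a sequence $\mathbf u(g)$ whose $j$th entry depends only on $g^{j-1}$. For every $\mathbf x$ and every joint type $R$,
$$\#\{g:(\mathbf u(g),\mathbf x,g)\text{ has type }R\}\le2^{dH_R(S|U,X)}.\tag{10}$$
Indeed, $\prod_jR(g_j|u_j,x_j)$ is a probability distribution on $\mathcal S^d$, with undefined conditionals chosen arbitrarily. It gives each such $g$ mass $2^{-dH_R(S|U,X)}$.

Choose a type $P_{US}$ such that the set $T'=\{g\in T:(\mathbf u(g),g)\text{ has type }P_{US}\}$ has $\nu(T')\ge2^{-o(d)}$. By (10) with a constant $\mathbf x$, we have $|T'|\le2^{dH(S|U)}$. Hence
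$$2^{-d(b+o(1))}\le w(T')\le2^{-dD(P_{S|U}\|p\,|P_U)},$$
and Lemma 3 gives $\Phi(P_{US})\le E(b)+o(1)$. On the other hand, every $g\in T'$ has
$$\nu(g)\le2^{\gamma d}\prod_jq_{u_j}(g_j)\le2^{-d(H(S|U)-\gamma)},$$
so $|T'|\ge2^{d(H(S|U)-\gamma-o(1))}$.

Take an optimal extension $P_{UXS}$ in the definition of $\Phi$. Round $dP(u,x,s)$ down for $x\ne x_0$, and give the remainder to $(u,x_0,s)$. This produces a type $R$ with marginal $P_{US}$, cost at most $\rho$, and $J(R)\le E(b)+o(1)$. All entropies below refer to $R$.

Join $g\in T'$ to $\mathbf x$ if $(\mathbf u(g),\mathbf x,g)$ has type $R$. The number of edges is at least
$$|T'|\,2^{d(H(X|U,S)-o(1))}\ge2^{d(H(X,S|U)-\gamma-o(1))}.$$
Every $\mathbf x$ with an edge is admissible and has $\pi(\mathbf x)\ge2^{-d(H(X)+o(1))}$. By (10),
$$\|Q_{\mathbf x}1_T\|_2\ge2^{d\,\mathbb E\log W}\sqrt{\deg\mathbf x}\ge2^{d(\mathbb E\log W-\frac12H(S|U,X))}\deg\mathbf x.$$
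Summing over $\mathbf x$,
$$\tfrac1d\log\mathbb E_\pi\|Q_{\mathbf x}1_T\|_2\ge-H(X)+H(X,S|U)-\tfrac12H(S|U,X)+\mathbb E\log W-\gamma-o(1).$$
The right side equals $-J(R)-\gamma-o(1)$. Since $\gamma$ is arbitrary, $\limsup\frac1d\log N\le E(b)$. $\square$

*Proof of Corollary 1.* Take $\mathcal X=\mathcal S\cup\{*\}$. A symbol $s$ costs 1 and returns $s$, while $*$ costs 0 and returns a draw from $p$. A feasible kernel with finite objective is determined by $\lambda=\Pr(X=*)\ge1-\rho$ and $q=P_{S|X=*}$, subject to $\lambda q\le p$. Its value in (7) is
$$\frac\lambda2\sum_sq(s)\log\frac{q(s)}{p(s)^2}=\frac\lambda2\big(H_2(p)+D(q\|p^{(2)})\big).$$
Lowering $\lambda$ to $1-\rho$ preserves feasibility and does not increase this value. Finally, $q=p^{(2)}$ is feasible exactly when $\rho\ge\rho^*$. $\square$

*Proof of Corollary 2.* Write $I(S;X)=\min_\omega D(P_{X|S}\|\omega\,|p)$, where $\omega$ ranges over distributions on $\mathcal X$. Minimizing first over the kernel, by the Gibbs variational formula, gives
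$$E(0)=\frac12\min_\omega\sum_sp(s)\log\frac{p(s)}{\sum_x\omega(x)W(s|x)^2}.$$
The matrix of squares $W(s|x)^2$ is $2^{-H_2(\eta)}$ times the binary symmetric channel with flip probability $\eta'$. The output laws of that channel are $\mathrm{Ber}(t)$ for $t\in[\eta',1-\eta']$. $\square$

## Appendix E: Noisy Uniform Bits

*Proof of Theorem 4.* Identify $\mathcal G$ with $\{-1,1\}^d$. Let $\mathsf T_\tau f(\mathbf x)$ be the mean of $f$ after each bit of $\mathbf x$ is flipped with probability $\eta'=(1-\tau)/2$. Then $\kappa=2^{-dH_2(\eta)/2}$ and
$$\|Q_{\mathbf x}f\|_2=\kappa\sqrt{\mathsf T_\tau(f^2)(\mathbf x)}.\tag{11}$$
In both upper bounds, $\mathbf x$ is uniform under $\pi$.

*Upper bound on $n_{\rm named}$.* Write $\|f\|_{L^a}=(\sum_gw_gf_g^a)^{1/a}$. Borell's reverse hypercontractive inequality ([16]; see [17, (1.2)]) states that
$$\|\mathsf T_\tau f\|_{L^{a'}}\ge\|f\|_{L^a}\quad\text{for }f\ge0,\ \ 0<a'<a<1,\ \ \tau^2\le\frac{1-a}{1-a'}.$$
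Apply it with $a'=1/2$ and $a=1-\tau^2/2$. If $\tau=0$, the required inequality is an equality. By (11) and (2), $C_\alpha(h)\ge\epsilon$ implies
$$\mathbb E_\pi\|Q_{\mathbf x}h^2\|_2=\kappa\|\mathsf T_\tau h^4\|_{L^{1/2}}^{1/2}\ge\kappa\|h^4\|_{L^a}^{1/2}\ge\kappa\epsilon^2\beta^{1/(2-\tau^2)}.$$
Theorem 1 gives the upper bound.

*Lower bound on $n_{\rm named}$.* We use Hamming balls, the standard near-extremizers of Borell's inequality. Let $T_{\mathbf u}=\{g:\langle g,\mathbf u\rangle\ge t\sqrt d\}$, with $\mathbf u$ uniform. For $t\ge0$ with $t^2\le2\sqrt d$, the size of a single type class gives $w(T_{\mathbf u})\ge e^{-t^2/2}/(Cd)$ for an absolute constant $C$.

If $\beta>1/(Cd)$, the claim follows from (4) and Theorem 2. Otherwise choose $t$ with $e^{-t^2/2}=Cd\beta$. Then $t^2\le2\sqrt d$ and $w(T_{\mathbf u})\ge\beta$, so $C_\alpha(3\epsilon1_{T_{\mathbf u}})=3\epsilon$.

For $\lambda\in[0,1]$, we have $1_{T_{\mathbf u}}(g)\le e^{\lambda(\langle g,\mathbf u\rangle-t\sqrt d)}$. Therefore, for every $\mathbf x$,
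$$\mathbb E_{\mathbf u}\sqrt{\mathsf T_\tau1_{T_{\mathbf u}}(\mathbf x)}\le e^{-\lambda t\sqrt d/2}\Big(\tfrac12\sum_\pm\sqrt{\cosh\lambda\pm\tau\sinh\lambda}\Big)^d=\exp\Big(-\frac{\lambda t\sqrt d}2+\frac{(2-\tau^2)\lambda^2d}8+O(\lambda^4d)\Big).$$
For $\lambda=2t/((2-\tau^2)\sqrt d)$, this is $O(e^{-t^2/(2(2-\tau^2))})$. By (11),
$$1/N(\alpha,3\epsilon)=O\big(\kappa\epsilon^2(d\beta)^{1/(2-\tau^2)}\big),$$
and Theorem 2 applies.

*Upper bound on $n_{\rm CVaR}$.* By (11) and Jensen's inequality, $\mathbb E_\pi\|Q_{\mathbf x}f\|_2\ge\kappa\sum_gw_gf_g$. Apply Lemma 1 to the set $\mathcal K_0$ in (6), with $V=\kappa\beta\epsilon^2$.

*Lower bound on $n_{\rm CVaR}$.* Consider a valid test with $n\le1/(\kappa\beta\epsilon^2)$ requests, so that $n\kappa\le2^{3\sqrt d}$. Draw the values $2\mu_g-1$ independently, equal to $4\epsilon$ or $-4\epsilon$ with probability $3\beta/8$ each, and 0 otherwise. Let $P'$ be the resulting law of the transcript.

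By Chebyshev's inequality, with probability $1-o(1)$ the perturbed groups have weight $(3/4+o(1))\beta$ and $\sum_gw_g\mu_g=1/2+o(\epsilon)$. In that case $\texttt{F\_CVaR}_\alpha\ge\epsilon$. So the test accepts with $P'$-probability at most $0.01+o(1)$.

Let $h$ be constant, with $h^2=12\beta\epsilon^2<1$. The product priors defining $P'$ and $P_h$ have the same first two moments. Hence $P'$ and $P_h$ agree outside the event $\mathcal E$ that some group is sampled at least three times.

We claim that $P_0(\mathcal E)=o(1)$. Let $q=\max_{Q,g}Q(g)=(1-\eta)^d$, and note that $q/\kappa=2^{-\Omega(d)}$. For fixed $Q$, the variable $Q(G_t)/q$ lies in $[0,1]$, and by Cauchy–Schwarz its conditional mean is at most $\kappa^2/q$. Since $e^y\le1+2y$ on $[0,1]$,
$$\mathbb E_0\exp\Big(\sum_tQ(G_t)/q\Big)\le e^{2n\kappa^2/q}.$$
Except with probability $(2/e)^d$, every $Q\in\mathcal Q$ therefore satisfies $\sum_{t\le n}Q(G_t)\le\zeta$, where $\zeta=2n\kappa^2+dq$.

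Call a time $t$ a *tame repeat* if $G_t$ has appeared before and $\sum_{i<t}Q_t(G_i)\le\zeta$. Outside the exceptional event, every repeat is tame. Each time is a tame repeat with probability at most $\zeta$, and its group is then drawn again with conditional probability at most $nq$. Thus
$$P_0(\mathcal E)\le(2/e)^d+n^2\zeta q=(2/e)^d+2(n\kappa)^3\frac q\kappa+d(n\kappa)^2\Big(\frac q\kappa\Big)^2=o(1).$$

The event that the test accepts and $\mathcal E$ fails has probability at least $0.99-o(1)$ under $P_0$, and at most $0.01+o(1)$ under $P_h$. Lemma 2 now gives
$$0.98-o(1)\le0.07+700\sqrt\ell\cdot12n\kappa\beta\epsilon^2.$$
Since $\ell=O(d)$, we conclude that $n=\Omega\big(1/(\sqrt d\,\kappa\beta\epsilon^2)\big)$. $\square$
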